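# SOLVING CONVEX PROGRAMS FOR ALL RIGHT-HAND SIDES WITH UPPER INEXACT ORACLES: A BUNDLE METHOD AND ITS COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs with one nonsmooth constraint on a compact convex set in $\mathbb R^n$. The data come from a bounded oracle whose linearizations may exceed the true functions by an unknown amount. The convergence theorem of van Ackooij and Sagastizábal for this setting is asymptotic, and it compares the limit only with points that satisfy the constraint with a margin. We give a bundle method that makes this guarantee quantitative and also returns a curve of approximate solutions, one for each right-hand side in a given interval of length $T$. If the problem is feasible and the interval contains the constraint error, one point of the curve solves the original problem up to the oracle errors and a tolerance $\delta$, without any constraint qualification. After normalizing the data, and for $T,\delta\le1$, the method makes $O(\min\{\Pi\delta^{-2},\,n(\Pi+\ln(2/\delta))\})$ oracle calls, where $\Pi=1+\min\{T/\delta,\sqrt{T\ln(2/T)/\delta}\}$. For $n\ge2$ and small $T$ and $\delta$, we prove that every randomized method needs $\Omega(\Pi\min\{n,\delta^{-2}\})$ calls. For fixed small $T$ and $\delta\to0$, the complexity is therefore of order $\delta^{-1/2}\min\{n,\delta^{-2}\}$, uniformly in $n\ge2$.

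**Key words.** Bundle Methods, Inexact Oracles, Oracle Complexity, Efficient Frontier, Joint Chance Constraints

**AMS subject classifications.** 90C25, 90C31, 90C60, 65K05, 90C15

## 1. Introduction and Motivation.

Reliability requirements in energy management are often written as joint chance constraints. For log-concave distributions they lead to problems of the form

$$f^*=\min_{x\in X}\{f(x):c(x)\le0\},\tag{1.1}$$

with $f$ and $c$ finite convex functions and $X\subset\mathbb R^n$ compact and convex [19]. Evaluating $c$ requires numerical integration [9]. This is expensive, so the number of evaluations is the natural measure of effort. It is also inexact, with errors of either sign, so a computed linearization may lie above $c$. Such an oracle is said to be of *upper* type.

Van Ackooij and Sagastizábal [2] designed a proximal bundle method for this situation. Let $\varepsilon$ be the asymptotic amount by which the linearizations exceed the functions, and let $\bar f,\bar c$ be the oracle values at an accumulation point. Their Theorem 4.1 has two cases:

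- if $\bar c>0$ and a penalty parameter is large enough, then $\bar c\le c(y)+\varepsilon$ for all $y\in X$;
- if $\bar c\le0$, then $\bar f\le f(y)+\varepsilon$ for all $y$ in $X_\varepsilon=\{y\in X:c(y)\le-2\varepsilon\}$, assumed nonempty.

The theorem gives no rate, and it does not relate $\bar f$ to $f^*$. The set $X_\varepsilon$ may be empty, or may contain only points much worse than $f^*$. Related asymptotic results are in [1, 13, 18]. For a single right-hand side, complexity bounds are available for exact oracles [6, 15, 16] and for oracles of known accuracy [21].

The restriction to a tightened constraint cannot be removed by a method that returns one point and does not know $\varepsilon$ (see § 4.2). We remove it by returning a curve $t\mapsto\hat x(t)$, which approximately solves

$$v(t)=\min_{x\in X}\{f(x):c(x)\le t\}\tag{1.2}$$

for all $t$ in an interval $I$ of length $T$. If (1.1) is feasible and $\varepsilon\in I$, then $\hat x(\varepsilon)$ solves (1.1) up to the oracle errors and the tolerance. The value of $\varepsilon$ plays no role during the run. It is needed only afterwards, to select the point. The curve has an independent interest, since for a chance constraint it describes cost as a function of reliability.

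We also determine the cost of this stronger conclusion. For normalized data (see (2.3)) and tolerance $\delta$, it is governed by

$$\Pi(T,\delta)=1+\min\Big\{\frac T\delta,\ \sqrt{\frac{T\ln(2/T)}{\delta}}\Big\},\qquad 0<T\le1.\tag{1.3}$$

For $T\le1/12$ and $\delta\le1/8$, our upper and lower bounds agree up to absolute constants if $n\ge\delta^{-2}$. They also agree in every dimension $n\ge2$ if $\Pi\ge\ln(2/\delta)$. In the remaining cases they differ by at most a logarithmic factor. In particular, in fixed dimension, learning the oracle accuracy after the run instead of before it raises the complexity from $O(\ln(1/\delta))$ to order $\delta^{-1/2}$. Only oracle calls are counted, and the method is not the algorithm of [2].

Sec. 2 describes the method and Sec. 3 counts its oracle calls. Sec. 4 contains the main theorem, the lower bound, and a comparison with earlier work. Sec. 5 interprets the results for chance constraints.

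## 2. Designing a Bundle Method for All Right-Hand Sides.

### 2.1. Initial setting.

At $x^j\in X$ the oracle returns values $F^j=(f^j,c^j)$ and vectors $g_f^j,g_c^j$. They define $\ell_f^j(y)=f^j+\langle g_f^j,y-x^j\rangle$, and similarly $\ell_c^j$. The oracle is of upper type: for some unknown $\varepsilon_f,\varepsilon_c\ge0$,

$$\ell_f^j(y)\le f(y)+\varepsilon_f,\qquad \ell_c^j(y)\le c(y)+\varepsilon_c\qquad\text{for all }y\in X.\tag{2.1}$$

To pass from oracle values to true values we sometimes also assume, for unknown $\eta_f,\eta_c\ge0$,

$$f(x^j)\le f^j+\eta_f,\qquad c(x^j)\le c^j+\eta_c.\tag{2.2}$$

As in [2], the oracle is bounded. We suppose that bounds are known, so that after translation and scaling

$$0\in X\subset\{\|x\|\le1\},\qquad |f^j|\le1,\qquad \|g_f^j\|\le1,\qquad\|g_c^j\|\le1.\tag{2.3}$$

Corollary 4.3 dispenses with this knowledge.

The *bundle* is the set of all answers received so far. It defines the cutting-plane model $\check F=(\check f,\check c)$ and a convex hull $K$ of values:

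$$\check f=\max_j\ell_f^j,\qquad \check c=\max_j\ell_c^j,\qquad K=\operatorname{conv}\{F^j\}\subset\mathbb R^2.$$

Points of $\mathbb R^2$ are written $q=(q_f,q_c)$ and compared componentwise, and $\mathbf 1=(1,1)$.

For the nominal right-hand side we use the usual improvement function, with targets

$$\tau_1=\min\{f^j:c^j\le0\},\qquad \tau_2=\max\{0,\min_jc^j\},$$

where $\min\emptyset=+\infty$. Its model has the level sets

$$Q_*(a)=\{y\in X:\max(\check f(y)-\tau_1,\ \check c(y)-\tau_2)\le-a\},\qquad a\ge0.$$

The *center* $\hat x$, with oracle values $(\hat f,\hat c)$, is an iterate attaining $\tau_1$ if $\tau_1$ is finite. Otherwise it is an iterate with smallest $c^j$.

### 2.2. Smoothed improvement functions.

Fix $I=[t_-,t_-+T]$ with $0<T\le1$, and put

$$\sigma=T/2,\qquad L=\ln(1/\sigma),\qquad \kappa=T/L.$$

Define the linear forms

$$\alpha(q)=\frac{q_f-q_c}{1-\sigma},\qquad \pi(q)=\frac{q_c-\sigma q_f}{1-\sigma},$$

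so that $\alpha(\mathbf 1)=0$ and $\pi(\mathbf 1)=1$. The form $\alpha+s\pi$ has coefficient vector $(1-\sigma s,\,s-1)/(1-\sigma)$, whose entries sum to $s$. As $s$ ranges over $[1,1/\sigma]$, this vector runs through all directions of $\mathbb R^2_+$.

Let $P$ be a primitive of

$$P'(z)=\min\{1/\sigma,\ \max\{1,e^{z/\kappa}\}\},$$

and let

$$\Gamma(q)=\alpha(q)+P(\pi(q)).$$

The function $\Gamma$ is convex and componentwise nondecreasing, and $\ln P'$ is nondecreasing and $1/\kappa$-Lipschitz. For a scalar *target* $\theta$, the smoothed improvement function is $\Gamma((f,c)-\theta\mathbf 1)$. Its best known value, its model minimum and its model level sets are

$$b(\theta)=\min_{q\in K}\Gamma(q-\theta\mathbf 1),\qquad m(\theta)=\min_{y\in X}\Gamma(\check F(y)-\theta\mathbf 1),$$

$$Q_\theta(a)=\{y\in X:\Gamma(\check F(y)+(a-\theta)\mathbf 1)\le b(\theta)\},\qquad a\ge0.$$

The map $(y,\theta)\mapsto\Gamma(\check F(y)-\theta\mathbf 1)$ is jointly convex. Both $b$ and $m$ are convex and decreasing in $\theta$. As the bundle grows, $b$ can only decrease and $m$ can only increase. Moreover,

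$$Q_\theta(a)=\emptyset\iff b(\theta)<m(\theta-a).\tag{2.4}$$

Volumes and centroids are taken in the affine hull of $X$.

**Proposition 2.1 (Properties of the level sets).** *Assume (2.3), and let $Q$ be $Q_*$ or one of the $Q_\theta$.*

*(a) Each $Q(a)$ is compact and convex, and can only shrink as the bundle grows.*

*(b) For each $j$ in the bundle there is a vector $g$ with $\|g\|\le1$ such that $\langle g,y-x^j\rangle\le-a$ for all $a\ge0$ and $y\in Q(a)$.*

*(c) If $0<\rho\le1$ and $Q(\rho)\ne\emptyset$, then $\operatorname{vol}Q(0)\ge(\rho/2)^n\operatorname{vol}X$.*

*(d) If $\xi$ is a random variable with mean zero and $|\xi|\le\kappa$, then $\mathbb E\,m(a+\xi)\le m(a-\mathbb E\xi^2/\kappa)$ for all real $a$.*

*Proof.* Item (a) holds because $\check F$ can only increase, while $\tau_1$, $\tau_2$ and $b$ can only decrease.

For (b), first let $Q=Q_*$. If $c^j>0$, then $\tau_2\le c^j$ and we take $g=g_c^j$. Otherwise $\tau_1\le f^j$ and we take $g=g_f^j$. For $Q=Q_\theta$, write $\nabla\Gamma(F^j-\theta\mathbf 1)=s(w_f,w_c)$ with $s\ge1$, $w\ge0$ and $w_f+w_c=1$. Take $g=w_fg_f^j+w_cg_c^j$. For $y\in Q_\theta(a)$, monotonicity and convexity of $\Gamma$ give

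$$\Gamma(F^j-\theta\mathbf 1)\ge b(\theta)\ge\Gamma(F^j-\theta\mathbf 1)+s\big(\langle g,y-x^j\rangle+a\big).$$

For (c), let $y\in Q(\rho)$. The functions $\check f$ and $\check c$ are 1-Lipschitz and $X$ has diameter at most 2. Hence $y+\frac\rho2(X-y)\subset Q(0)$.

For (d), the Lipschitz property of $\ln P'$ gives, for $|d|\le\kappa$,

$$P(z+d)-P(z)\le P'(z)\,\kappa(e^{d/\kappa}-1)\le P'(z)(d+d^2/\kappa).$$

With $\beta=\mathbb E\xi^2/\kappa$, it follows that $\mathbb EP(z-\xi)\le P(z)+P'(z)\beta\le P(z+\beta)$. Let $y$ attain $m(a-\beta)$ and put $z=\pi(\check F(y))-a$. Then

$$\mathbb E\,m(a+\xi)\le\alpha(\check F(y))+\mathbb EP(z-\xi)\le\alpha(\check F(y))+P(z+\beta)=m(a-\beta).\qquad\square$$

### 2.3. The algorithm.

A *run* on $Q$ with tolerance $\rho$ calls the oracle and updates the bundle for as long as $Q(\rho)\neq\emptyset$. Each new iterate is chosen by one of two rules.

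- **Rule P** (projection): take the point of least norm in $Q(\rho)$.
- **Rule C** (centroid): take the centroid of $Q(0)$.

Given the final tolerance $r$, define

$$\theta_0=\frac{t_--3\sigma}{1-\sigma}+r-T,\qquad h(\rho)=\max\{\rho,\sqrt{\rho\kappa}\},$$

$$\Theta(\rho)=\{\theta_0+i\,h(\rho):\ i=0,\dots,\lceil9T/h(\rho)\rceil\}.$$

A *sweep* with tolerance $\rho$ performs a run on $Q_\theta$ for each $\theta\in\Theta(\rho)$, in increasing order. All runs share the same bundle. By (1.3),

$$T/h(\rho)=\Pi(T,\rho)-1,\qquad|\Theta(\rho)|\le2+9T/h(\rho)\le9\,\Pi(T,\rho).\tag{2.5}$$

**Algorithm 2.2.**

**Step 0 (Input and Initialization)** Choose $I$, a tolerance $r\in(0,1]$ and one of the two rules. Call the oracle at $0$.

**Step 1 (Nominal run)** Perform a run on $Q_*$ with tolerance $r$.

**Step 2 (Sweeps)** Under Rule P, perform one sweep with tolerance $r$. Under Rule C, let $p$ be the least nonnegative integer with $4^pr\ge\kappa/64$, and perform sweeps with tolerances $4^pr,\,4^{p-1}r,\dots,r$.

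**Step 3 (Output)** Return the center $\hat x$. For $t\in I$, let $\lambda$ solve

$$\hat f(t)=\min\Big\{\sum_j\lambda_jf^j:\ \sum_j\lambda_jc^j\le t+2r,\ \sum_j\lambda_j=1,\ \lambda\ge0\Big\},\tag{2.6}$$

and return $\hat x(t)=\sum_j\lambda_jx^j$ whenever (2.6) is feasible.

Step 3 makes no oracle call. The algorithm has no penalty parameter and no noise attenuation step, and it does not use the errors in (2.1) or (2.2).

## 3. Complexity Analysis.

Throughout this section we assume (2.3) and nothing else about the oracle. In particular, its answers need not be consistent with any convex function.

**Lemma 3.1 (Runs with Rule P).** *A run with Rule P and tolerance $r$ makes at most $1+r^{-2}$ calls.*

*Proof.* Let $x$ and $x^+$ be consecutive iterates of the run. By Prop. 2.1(a), $x^+$ lies in the convex set of which $x$ is the point of least norm. Hence $\|x^+\|^2\ge\|x\|^2+\|x^+-x\|^2$. By Prop. 2.1(b), $\|x^+-x\|\ge r$. All iterates lie in the unit ball, and the bound follows. □

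The same proof works if, after the call at $x$, the set $Q(r)$ is replaced by the larger set

$$\{y\in X:\langle x,y-x\rangle\ge0,\ \langle g,y-x\rangle\le-r\},$$

with $g$ from Prop. 2.1(b). For polyhedral $X$, each iterate is then found by a quadratic program with two cuts, as in [4].

With Rule C, an isolated run costs $O(n\ln(2/r))$ calls. Inside a sweep the logarithm is paid only once, because each run inherits a small level set from its predecessor.

**Lemma 3.2 (Neighbouring targets).** *Consider any moment of a sweep of Algorithm 2.2 under Rule C, with tolerance $\rho$ and spacing $h=h(\rho)$. Let $\theta$ and $\theta'=\theta+ih$, with $i\ge1$, belong to $\Theta(\rho)$. If $Q_\theta(\rho)\ne\emptyset$, then*

$$\operatorname{vol}Q_{\theta'}(0)\le9^{ni}\operatorname{vol}Q_\theta(0).$$

*Proof. First sweep.* Here $\rho\ge\kappa/64$, so $h\le8\rho$. Fix $y''\in Q_\theta(\rho)$ and put $\lambda=\rho/(\rho+ih)$, so that $\lambda\theta'+(1-\lambda)(\theta-\rho)=\theta$. Since $b(\theta')\le b(\theta)$, joint convexity gives

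$$\lambda Q_{\theta'}(0)+(1-\lambda)y''\subset Q_\theta(0).$$

The claim follows from $1/\lambda\le1+8i\le9^i$.

*Later sweeps.* Now $\rho<\kappa/64$. Therefore $h^2=\rho\kappa$ and $8\rho<h<\kappa/8$, and the previous sweep had tolerance $4\rho$ and spacing $2h$. We first show that

$$b(\vartheta)<m(\vartheta-5\rho)\qquad\text{for all }\vartheta\in\Theta(\rho).\tag{3.1}$$

By (2.4), $b(\vartheta)<m(\vartheta-4\rho)$ on $\Theta(4\rho)$, which implies (3.1) at those points. Every other $\vartheta\in\Theta(\rho)$ has $\vartheta\pm h\in\Theta(4\rho)$. Convexity of $b$ and Prop. 2.1(d) with $\xi=\pm h$ then give

$$b(\vartheta)<\tfrac12m(\vartheta-h-4\rho)+\tfrac12m(\vartheta+h-4\rho)\le m(\vartheta-5\rho).$$

Next, for the current model and any real $\vartheta$, define

$$S(\vartheta,a)=\{y\in X:\Gamma(\check F(y)-\vartheta\mathbf 1)\le m(\vartheta-a)\}.$$

These sets increase with $a$. Let $y''$ attain $m(\vartheta-h/8)$, take $y'\in S(\vartheta+h,5\rho)$, and put $y=\frac19y'+\frac89y''$. Since $\frac19(\vartheta+h)+\frac89(\vartheta-h/8)=\vartheta$, joint convexity gives

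$$\Gamma(\check F(y)-\vartheta\mathbf 1)\le\tfrac19m(\vartheta+h-5\rho)+\tfrac89m(\vartheta-h/8).$$

The two arguments of $m$ differ by at most $9h/8\le\kappa$. With weights $\frac19$ and $\frac89$, they have mean $\vartheta-5\rho/9$ and variance at most $h^2/8=\rho\kappa/8$. By Prop. 2.1(d), the right-hand side is at most $m(\vartheta-5\rho/9-\rho/8)\le m(\vartheta-\rho)$. Thus $y\in S(\vartheta,\rho)$, and

$$\operatorname{vol}S(\vartheta+h,5\rho)\le9^n\operatorname{vol}S(\vartheta,\rho)\le9^n\operatorname{vol}S(\vartheta,5\rho).$$

Iterating gives $\operatorname{vol}S(\theta',5\rho)\le9^{ni}\operatorname{vol}S(\theta,\rho)$. Finally, $Q_{\theta'}(0)\subset S(\theta',5\rho)$ by (3.1), and $S(\theta,\rho)\subset Q_\theta(0)$ by (2.4). □

**Lemma 3.3 (Runs with Rule C).** *Under Rule C, Step 1 makes at most $1+3n\ln(2/r)$ calls. The whole algorithm makes at most $132\,n\,\Pi(T,r)+6n\ln(2/r)$ calls.*

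*Proof.* We use Grünbaum's theorem [11]: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

Consider a call at the centroid of $Q(0)$, and let $g$ be given by Prop. 2.1(b). If $\langle g,\cdot\rangle$ is constant on $X$, then $Q(\rho)$ becomes empty and the run ends. Otherwise $\ln\operatorname{vol}Q(0)$ decreases by at least $-\ln(1-1/e)>0.45$. Together with Prop. 2.1(c), this proves the bound for Step 1.

Now consider a sweep with tolerance $\rho$ that makes $N\ge1$ calls. Let $\omega_k$ be the value of $\ln\operatorname{vol}Q_\theta(0)$ just before its $k$-th call, where $\theta$ is the target of that call.

- If the next call has the same target, then $\omega_{k+1}\le\omega_k-0.45$. This happens at least $N-|\Theta(\rho)|$ times.
- If the next call has target $\theta+ih(\rho)$, apply Lem. 3.2 just before the $k$-th call, and then Prop. 2.1(a). This gives $\omega_{k+1}\le\omega_k+ni\ln9$. The integers $i$ add up to less than $|\Theta(\rho)|$.

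By Prop. 2.1(c), $\omega_1-\omega_N\le n\ln(2/\rho)$. Summing the inequalities,

$$N\le6n|\Theta(\rho)|+3n\ln(2/\rho).\tag{3.2}$$

If $p=0$, the total bound follows from (2.5) and (3.2).

If $p\ge1$, every sweep has $\mu:=\sqrt{\kappa/\rho}\ge4$ and $T/h(\rho)=L\mu$. Since $L\ge\ln2$,

$$|\Theta(\rho)|\le10L\mu,\qquad\ln(2/\rho)=L+\ln L+2\ln\mu\le2L+\mu\le2L\mu.$$

By (3.2), the sweep makes at most $66\,nT/h(\rho)$ calls. The spacing is halved from one sweep to the next, so Step 2 makes at most $132\,nT/h(r)=132\,n(\Pi(T,r)-1)$ calls. Adding Steps 0 and 1 completes the proof. □

## 4. Link with the Original Problem.

### 4.1. Convergence results.

**Theorem 4.1 (Bounds for upper oracles and all right-hand sides).** *Assume (2.1) and (2.3). Let $0<r\le1$, let $I$ have length $T\in(0,1]$, and write $\Pi=\Pi(T,r)$. Algorithm 2.2 stops after at most*

$$21\,\Pi\,r^{-2}\ \text{ calls under Rule P},\qquad 132\,n\Pi+6n\ln(2/r)\ \text{ calls under Rule C}.$$

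*Its output has the following properties.*

*(i) If $\hat c>0$, then $\hat c\le c(y)+\varepsilon_c+r$ for all $y\in X$.*

*(ii) If $y\in X$ and $c(y)\le-\varepsilon_c-r$, then $\hat c\le0$ and $\hat f\le f(y)+\varepsilon_f+r$.*

*(iii) For every $t\in I$ and every $y\in X$ with $c(y)\le t-\varepsilon_c$, problem (2.6) is feasible and*

$$\hat f(t)\le f(y)+\varepsilon_f+2r.$$

*Items (i) and (ii) already hold at the end of Step 1, that is, after at most $2+r^{-2}$ calls under Rule P and $2+3n\ln(2/r)$ calls under Rule C.*

*Proof.* Under Rule P, Lem. 3.1 and (2.5) bound the number of calls by $1+(1+9\Pi)(1+r^{-2})\le21\,\Pi r^{-2}$. Under Rule C, use Lem. 3.3.

From the end of Step 1 on, $Q_*(r)=\emptyset$. By (2.1), every $y\in X$ therefore satisfies

$$\tau_1<f(y)+\varepsilon_f+r\qquad\text{or}\qquad\tau_2<c(y)+\varepsilon_c+r.$$

If $\hat c>0$, then $\tau_1=+\infty$ and $\tau_2=\hat c$, which gives (i). Under the hypothesis of (ii), the second alternative fails because $\tau_2\ge0$. So $\tau_1$ is finite and equals $\hat f$, which gives (ii).

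For (iii), use the final bundle and put $q=(\check f(y),t)+r\mathbf 1$. By (2.1), $q\ge\check F(y)+r\mathbf 1$. The last sweep has made $Q_\theta(r)$ empty for all $\theta\in\Theta(r)$, so

$$b(\theta)<\Gamma(q-\theta\mathbf 1)\qquad\text{for all }\theta\in\Theta(r).\tag{4.1}$$

Fix $s\in[1,1/\sigma]$ and let $z_s=\kappa\ln s\in[0,T]$, so that $P'(z_s)=s$. By (2.3), $|\check f(y)|\le3$. Since $(T+6\sigma)/(1-\sigma)\le8T$, it follows that $\pi(q)-z_s\in[\theta_0,\theta_0+9T]$. With $h=h(r)$, we can therefore choose $\theta\in\Theta(r)$ such that

$$z:=\pi(q)-\theta\in(z_s-h,\ z_s].$$

Let $q'\in K$ attain $b(\theta)$. Convexity of $P$ gives

$$P(\pi(q')-\theta)\ge P(z_s)+s(\pi(q')-\theta-z_s),\qquad P(z)\le P(z_s)-P'(z)(z_s-z).$$

Inserting both inequalities in (4.1), we obtain

$$(\alpha+s\pi)(q'-q)\le(s-P'(z))(z_s-z)\le s\,h(1-e^{-h/\kappa})\le s\min\{h,h^2/\kappa\}=sr.$$

In other words, $(\alpha+s\pi)(q')\le(\alpha+s\pi)(q+r\mathbf 1)$.

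The forms $\alpha+s\pi$ cover all nonnegative directions. Hence no line strictly separates the compact convex set $K$ from $q+r\mathbf 1-\mathbb R^2_+$, and the two sets meet. So some convex combination of the $F^j$ is at most $(\check f(y)+2r,\ t+2r)$. By (2.1), this proves (iii). □

Item (iii) allows a comparison with the true optimal value.

**Corollary 4.2 (No constraint qualification).** *In the setting of Thm. 4.1, assume also (2.2). If (1.1) is feasible and $\varepsilon_c\in I$, then $x=\hat x(\varepsilon_c)$ satisfies*

$$f(x)\le f^*+\varepsilon_f+\eta_f+2r,\qquad c(x)\le\varepsilon_c+\eta_c+2r.$$

*Proof.* Apply Thm. 4.1(iii) with $t=\varepsilon_c$ and $y$ a solution of (1.1). By convexity and (2.2), $f(\hat x(t))\le\hat f(t)+\eta_f$ and $c(\hat x(t))\le t+2r+\eta_c$. □

If $\varepsilon_c$ is known in advance, the same bounds follow from Step 1 alone, applied to the constraint $c-\varepsilon_c-r$.

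We now return to the asymptotic setting of [2].

**Corollary 4.3 (Varying errors and unknown bounds).** *Suppose that the oracle values and vectors are bounded, with unknown bounds. Suppose that the $k$-th answer satisfies (2.1) with both errors equal to $\varepsilon^k$, and let $\varepsilon=\limsup\varepsilon^k<\infty$. Fix a compact interval $I$ of positive length, and initial scalings of $f$ and $c$ for which that length is at most 1.*

*Execute Algorithm 2.2 repeatedly, each time from an empty bundle, with tolerances tending to zero. Whenever an answer violates (2.3), divide $f$ and $c$ by 2 and restart the current execution. Then the outputs of the completed executions, expressed in the original units, satisfy the following.*

*(i) Every positive accumulation point $\bar c$ of the values $\hat c$ satisfies $\bar c\le\min_Xc+\varepsilon$.*

*(ii) If $\min_Xc<-\varepsilon$, then eventually $\hat c\le0$, and $\limsup\hat f\le v(-\varepsilon)+\varepsilon$.*

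*(iii) If (1.1) is feasible, then $\limsup\hat f(t)\le f^*+\varepsilon$ for every $t\in I$ with $t>\varepsilon$.*

*Proof.* The oracle is bounded, so there are finitely many restarts. The errors within the $\nu$-th execution are at most $\varepsilon+o(1)$ as $\nu\to\infty$. Items (i) and (iii) follow by passing to the limit in Thm. 4.1.

The same argument gives eventual feasibility in (ii), together with $\limsup\hat f\le f(y)+\varepsilon$ whenever $c(y)<-\varepsilon$. If $c(y)=-\varepsilon$, approach $y$ along the segment from a minimizer of $c$ and use continuity of $f$. □

### 4.2. Lower bounds.

We first explain why a single output is not enough. Let $X=[-1,1]$, $f(u)=u$ and $0<\gamma\le1$, and consider the exact oracle of the function $-\gamma u$.

- For the constraint $-\gamma u\le0$ this oracle has no error. A method that is asymptotically feasible must produce outputs with $\liminf u\ge0$.
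- For the constraint $-\gamma(u+1)\le0$ the same oracle is of upper type with error $\gamma$, and $f^*=-1$.

The method behaves identically on the two problems. On the second one its asymptotic optimality gap is therefore at least 1, however small $\gamma$ is, although both problems have Slater points.

Accordingly, we consider *deferred methods*. Such a method may be randomized. It makes at most $N$ oracle calls, then receives a number $t\in[0,T]$, and returns a point $\hat x\in X$ without further calls.

**Theorem 4.4 (Lower bound).** *Let $n\ge2$, $0<\delta\le1/8$ and $0<T\le1/12$. Let $X$ be a compact convex set lying between the balls of radii $3/4$ and $1$ centered at $0$. Let $f$ be the first coordinate, evaluated exactly, and let $c$ range over the convex 1-Lipschitz functions with $\min_Xc\le0$. Suppose that a deferred method has one of the following properties, for all such $c$ and all $t\in[0,T]$.*

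*(a) With any exact oracle, $c(\hat x)\le t+\delta$ and $f(\hat x)\le v(t)+\delta$ hold with probability at least $3/5$.*

*(b) With any oracle satisfying (2.1)–(2.3) for $\varepsilon_c=t$ and $\eta_c=0$, the inequalities $c(\hat x)\le t+\delta$ and $f(\hat x)\le f^*+\delta$ hold with probability at least $4/5$.*

*Then*

$$N\ge\frac{\Pi(T,\delta)\,\min\{n,\delta^{-2}\}}{20000}.$$

*Proof.* Property (b) implies (a). Indeed, an exact oracle for $c$ is admissible in (b) both for the constraint $c$ and for the constraint $c-t$. The first instance gives $c(\hat x)\le t+\delta$ and the second gives $f(\hat x)\le v(t)+\delta$. The distribution of $\hat x$ is the same in both, so the two inequalities hold together with probability at least $3/5$. We may thus assume (a).

*Separated tangents.* Put

$$\Lambda=\ln\frac1{4T}>1,\qquad\zeta=\frac{12\delta\Lambda}T,\qquad\Delta=\max\{\zeta,\sqrt\zeta\},\qquad J=1+\lfloor\Lambda/\Delta\rfloor.$$

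For $0\le i<J$ let $u_i=\frac12e^{-i\Delta}\in[2T,\frac12]$. Consider the convex function $\psi(u)=\frac T\Lambda\ln\frac1{2u}$. Let $t_i=\psi(u_i)\in[0,T]$, and let $a_i$ be the tangent to $\psi$ at $u_i$. Its slope lies in $[-\frac12,0]$.

For $i'\ne i$, the ratio $\chi=u_i/u_{i'}$ satisfies $|\ln\chi|\ge\Delta$. Hence

$$t_i-a_{i'}(u_i)=\frac T\Lambda(\chi-1-\ln\chi)\ge\frac T\Lambda(e^{-\Delta}-1+\Delta)\ge\frac T{3\Lambda}\min\{\Delta,\Delta^2\}=4\delta.\tag{4.2}$$

*The instances.* Write $x=(u,z)\in\mathbb R\times\mathbb R^{n-1}$ and let $d=\min\{n-1,\lfloor(8\delta)^{-2}\rfloor\}$. For signs $s_{il}\in\{-1,1\}$, define

$$c(u,z)=2\delta+\max_{0\le i<J,\ 1\le l\le d}\big\{a_i(u)+\tfrac12s_{il}z_l\big\}.$$

This function is convex and 1-Lipschitz. The point

$$y_i=(u_i,-4\delta s_{i1},\dots,-4\delta s_{id},0,\dots,0)$$

has squared norm at most $1/2$, so it belongs to $X$. By (4.2), $c(y_i)\le t_i$. Therefore $v(t_i)\le u_i$. Since $t_0=0$, the instance is feasible.

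Suppose that the method receives $t_i$ and returns $(\hat u,\hat z)$, with $s_{il}\hat z_l\ge0$ for some $l\le d$. Then it fails. Indeed, $\hat u\le u_i+\delta$ would imply

$$c(\hat u,\hat z)\ge2\delta+t_i-\delta/2>t_i+\delta.$$

*The oracle.* At $(u,z)$, order the pairs $(i,l)$ by decreasing value of $a_i(u)+\frac12|z_l|$, with a fixed rule for ties. Inspect the signs in this order until one satisfies $s_{il}=\operatorname{sgn}z_l$, where $\operatorname{sgn}0=1$, or until none is left. Return the value and gradient of the first largest inspected affine piece, including the constant $2\delta$. No uninspected piece is larger, so this oracle is exact. Its answer depends only on the inspected signs.

*Counting.* Draw the signs independently and uniformly, and draw $i$ uniformly and independently of them. Given the past, a sign inspected for the first time stops the inspection with probability $1/2$. At most one such sign does so in each call. Hence the expected number of distinct signs inspected in $N$ calls is at most $2N$.

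The probability that all of $s_{i1},\dots,s_{id}$ have been inspected is therefore at most $2N/(Jd)$. Otherwise, one of them is still uniform given the output, and the method fails with conditional probability at least $1/2$. The success probability is thus at most $\frac12+N/(Jd)$, and (a) forces $N\ge Jd/10$.

Finally, $d\ge\min\{n,\delta^{-2}\}/128$. Since $\ln(2/T)\le4\Lambda$, we have $\Lambda/\Delta\ge(\Pi(T,\delta)-1)/12$, and hence $J\ge\Pi(T,\delta)/13$. The stated bound follows. □

Algorithm 2.2 with $I=[0,T]$ and $r=\delta/2$ is a deterministic deferred method with properties (a) and (b). Since $\Pi(T,\delta/2)\le2\Pi(T,\delta)$, using the better of the two rules gives the following.

**Corollary 4.5 (Optimal complexity).** *In the setting of Thm. 4.4, suppose that $n\ge\delta^{-2}$ or that $\Pi(T,\delta)\ge\ln(2/\delta)$. Then the least budget $N$ for either (a) or (b) equals $\Pi(T,\delta)\min\{n,\delta^{-2}\}$, up to absolute constant factors. In particular, for fixed $T$ and all sufficiently small $\delta$, it is of order $\delta^{-1/2}\min\{n,\delta^{-2}\}$, uniformly in $n\ge2$.*

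### 4.3. Relation with previous work.

Items (i) and (ii) of Cor. 4.3 give the two conclusions of [2, Thm. 4.1] without a condition on a penalty parameter. For $\varepsilon>0$, our hypothesis $\min_Xc<-\varepsilon$ is implied by $X_\varepsilon\ne\emptyset$. It is already noted in [2] that the factor 2 in $X_\varepsilon$ may be lowered to any number above 1. For $\varepsilon=0$, our hypothesis is Slater's condition, as in [2, Cor. 4.1]. The argument in [2] needs $\varepsilon^k$ to bound the errors of all linearizations kept in the model. Here it bounds only the $k$-th answer. Thm. 4.1(iii), Cor. 4.2 and the complexity bounds have no counterpart in [2].

The nominal run uses standard ideas: the improvement function [2, 13], projections onto level sets [1, 4, 15], and the center-of-gravity method of Levin and Newman (see [17]). The orders $r^{-2}$ and $n\ln(1/r)$ are classical for one right-hand side. Switching subgradient methods attain the first with inexact information, and give bounds like those of Cor. 4.2 when the error is an input of the method [21]. The rates in [6, 7, 16] concern exact oracles.

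That a convex curve can be approximated within $\delta$ by $O(\delta^{-1/2})$ segments is also classical [8, 20], and our grid of targets adapts Dudley's construction [8]. The function $P$ is a truncated exponential penalty [14]. Results on parametric and vector optimization such as [3, 10] count solutions or scalar subproblems, not first-order oracle calls. For exact oracles and fixed $T$, combining these approximation results with an optimal scalar solver already suggests the orders $\delta^{-5/2}$ and $n\delta^{-1/2}\ln(1/\delta)$. The random signs in Thm. 4.4 are a standard device for a single problem [5, 17].

To our knowledge, the following parts are new:

- the guarantee for all right-hand sides under upper oracles of unknown accuracy, with no amplification of the errors;
- the dependence (1.3) on the length of the interval;
- the amortized cost of $O(n)$ calls per target, which removes the factor $\ln(1/\delta)$ even when the answers are inconsistent;
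- the lower bound, which shows that, up to constants, each of the $\Pi$ pieces of the curve costs $\min\{n,\delta^{-2}\}$ calls.

## 5. Application to Joint Chance Constraints.

Let $\varphi(x)$ be the probability that a random system of inequalities holds, and suppose that $\varphi$ is positive and log-concave. For a reference level $p_0$ and a scaling factor $S>0$, put $c=(\ln p_0-\ln\varphi)/S$. The right-hand side $t$ in (1.2) then corresponds to the probability level $p_0e^{-St}$. Thus (1.2) describes the efficient frontier studied, by other means, in [12].

Suppose that the cost $f$ is evaluated exactly, as in the hydro-reservoir model of [2], and that the oracle satisfies (2.1)–(2.3). After the run, the user may choose a level $p'$ and set

$$t=\frac1S\ln\frac{p_0}{p'}-2r-\eta_c .$$

Assume that $t\in I$ and that the level $p''=p'\exp(S(\varepsilon_c+\eta_c+2r))$ is attainable on $X$. By Thm. 4.1(iii) and convexity, $\hat x(t)$ satisfies the true constraint $\varphi\ge p'$. Its cost exceeds the optimal cost at level $p''$ by at most $2r$. Both $p'$ and the error bound $\eta_c$ can be supplied after all integrations have been made.

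## Conclusions.

For bounded upper oracles of unknown accuracy, one execution of Algorithm 2.2 approximately solves a convex program for a whole interval of right-hand sides. This replaces the comparison with a tightened constraint by a comparison with the true optimal value. In the regimes of Cor. 4.5, the number of oracle calls is optimal up to constants.

Some limitations remain. Selecting the point in Cor. 4.2 requires a bound on the constraint error after the run, and § 4.2 shows that some such information is unavoidable. Rule C assumes exact centroids and keeps the full bundle. A factor of at most order $\ln(2/\delta)$ separates our bounds when both $n<\delta^{-2}$ and $\Pi<\ln(2/\delta)$. We have not tested the method numerically.
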